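\documentclass[12pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\sm}{\leq_{\mathrm{sm}}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}

\begin{document}

\title{A Slepian inequality for non-Gaussian copulas\\ under bounds on regression slopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fung and Seneta (2022) found the joint lower tail of the bivariate skew normal by evaluating two conditional probabilities at the marginal quantiles. We show that conditional laws can bound a copula at every level and in every dimension, with no knowledge of the quantiles. Let $\bs X$ and $\bs Y$ be random vectors in $\R^d$ with continuous, possibly different, margins. Suppose that for each $i$ there is a vector $\bs b_i$, with $i$th entry $1$, such that $\bs X-\bs b_iX_i$ is stochastically decreasing in $X_i$ and $\bs Y-\bs b_iY_i$ is stochastically increasing in $Y_i$. Then the copula of $\bs X$ is below that of $\bs Y$ in the supermodular order. No densities or moments are required, and the other entries of $\bs b_i$ may have any signs. Slepian's inequality is the Gaussian case. The proof rests on an exact identity for the difference of two copulas. As a consequence, Berman's limit theorem for extremes holds for non-Gaussian fields whose regression slopes, in absolute value, stay away from $1$ and are $o(1/\log s)$ at distance $s$. We also obtain Gaussian copula bounds for the multivariate skew normal, under a sign condition, and for gradient interfaces with an even, uniformly elliptic potential in three or more dimensions.
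\end{abstract}

\section{Introduction}

Let $\bs Z=(Z_1,\dots,Z_d)^\top$ have continuous marginal distribution functions $F_1,\dots,F_d$, and let $C=C_{\bs Z}$ be its copula, the distribution function of $(F_1(Z_1),\dots,F_d(Z_d))$. The tendency to produce joint small values is measured by $\lambda_L(u)=C(u,u)/u$ when $d=2$, and in general by the lower tail order
\begin{equation*}
\kappa=\lim_{u\to0^+}\frac{\log C(u,\dots,u)}{\log u}.
\end{equation*}
These quantities are hard to evaluate even when the density of $\bs Z$ is simple, because they involve the quantile functions $F_i^{-1}$.

Write $G_\Sigma$ for the copula of $N(\bs0,\Sigma)$, and $G_r$ for the bivariate normal copula with correlation $r\in(-1,1)$. As $u\to0^+$,
\begin{equation}\label{gauss}
G_r(u,u)\sim \mathit{const}\; u^{\kappa}(-\log u)^{\kappa/2-1},\qquad \kappa=\frac{2}{1+r};
\end{equation}
see Ledford and Tawn (1996).

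The skew normal law $SN_d(\bs\alpha,R)$ of Azzalini and Dalla Valle (1996) has density $2\phi_d(\bs z,R)\Phi(\bs\alpha^\top\bs z)$. Here $R=(\rho_{ij})$ is a nonsingular correlation matrix, $\phi_d(\cdot,R)$ is the density of $N(\bs0,R)$, and $\Phi$ is the standard normal distribution function. Put
\begin{equation*}
\bs\delta=\frac{R\bs\alpha}{\sqrt{1+\bs\alpha^\top R\bs\alpha}},\qquad
\Psi=R-\bs\delta\bs\delta^\top=(R^{-1}+\bs\alpha\bs\alpha^\top)^{-1}.
\end{equation*}
The $i$th margin has skewness parameter $\lambda_i=\delta_i/\sqrt{1-\delta_i^2}$. When $d=2$, let $\rho=\rho_{12}$ and $\psi=\Psi_{12}/\sqrt{\Psi_{11}\Psi_{22}}$. Cases 1 and 5 of Theorem 3 of Fung and Seneta (2022) can then be put as follows.

\begin{thmx}\label{thmA}
Let $\bs Z\sim SN_2(\bs\alpha,R)$. As $u\to0^+$,
\begin{enumerate}[label=(\alph*)]
\item if $\lambda_1,\lambda_2<0$, then $C(u,u)\sim \mathit{const}\;u^{\kappa}(-\log u)^{\kappa/2-1}$ with $\kappa=2/(1+\rho)$;
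\item if $\lambda_1,\lambda_2>0$, then $C(u,u)\sim \mathit{const}\;u^{\kappa}(-\log u)^{\kappa-3/2}$ with $\kappa=2/(1+\psi)$.
\end{enumerate}
\end{thmx}

Their proof writes $dC(u,u)/du$ as a sum of two conditional probabilities, one for each coordinate, and inserts expansions of the quantile functions. The outcome in both cases is the tail order of a normal law attached to the density. This suggests that the conditional laws force inequalities between $C$ and Gaussian copulas at all levels. Our purpose is to find such inequalities, for general laws and in any dimension.

For two normal vectors the answer is the inequality of Slepian (1962), which follows from the identity of Plackett (1954): $G_R$ increases with each entry of $R$. Its supermodular form is in M\"uller and Scarsini (2000). It extends to elliptical laws with a common generator (Das Gupta et al., 1972; Yin, 2019). There are versions for infinitely divisible vectors (Houdr\'e et al., 1998) and for functionals on Wiener space (Nourdin et al., 2014), but these compare the vectors themselves, not their copulas. The criteria of Yanagimoto and Okamoto (1969) and R\"uschendorf (2004) are closer to ours, since they use conditional laws. They compare laws with common margins, so in our setting they could be checked only after the quantile transformation. That transformation is unnecessary when the comparison is with independence (Block et al., 1985; Christofides and Vaggelatou, 2004), but such a comparison gives only the sign of the dependence.

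Our main result, Theorem \ref{main}, compares the copulas of two vectors with arbitrary continuous margins. Its only other hypothesis is that their regression slopes, understood in the sense of stochastic order and measured on the original scale, are separated by a constant matrix. It contains both Slepian's inequality and the comparison with independence, and it follows from an identity, Theorem \ref{identity}, with one summand for each coordinate. Theorem \ref{berman} carries the normal comparison with independence, and the limit theorem of Berman (1964), over to non-Gaussian vectors with bounded slopes. Section \ref{applications} treats the skew normal and gradient interfaces. The method yields bounds, and does not determine the slowly varying factors in Theorem \ref{thmA}.

\section{Evaluation}

Throughout, $\bs X$ and $\bs Y$ are random vectors in $\R^d$ with continuous margins, and ``increasing'' and ``decreasing'' are meant in the weak sense. Take $\bs X$ and $\bs Y$ independent, and for $0\le t\le1$ put
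\begin{equation*}
\bs T(t)=(1-t)\bs X+t\bs Y,\qquad U_i(t)=F_{i,t}(T_i(t)),
\end{equation*}
where $F_{i,t}$ is the distribution function of $T_i(t)$, which is continuous. The law $C_t$ of $\bs U(t)$ is the copula of $\bs T(t)$, so $C_0=C_{\bs X}$ and $C_1=C_{\bs Y}$.

We avoid computing $F_{i,t}$ by treating $U_i(t)$ as a rank. Let $(\bs X',\bs Y')$ be an independent copy of $(\bs X,\bs Y)$, and define $\bs T'(t)$ and $\bs U'(t)$ from it in the same way. Then
\begin{equation}\label{rank}
U_i(t)=P\bigl(T_i'(t)\le T_i(t)\,\big|\,\bs X,\bs Y\bigr).
\end{equation}
The rank changes only when the two lines $T_i(\cdot)$ and $T_i'(\cdot)$ cross. The first overtakes the second on the event $D_i$, at the time $\tau_i$, where
\begin{equation}\label{crossing}
D_i=\{X_i<X_i',\ Y_i>Y_i'\},\qquad
\tau_i=\frac{X_i'-X_i}{(X_i'-X_i)+(Y_i-Y_i')}.
\end{equation}

\begin{Theorem}\label{identity}
For every continuously differentiable $h$ on $[0,1]^d$ and $0\le s\le t\le1$,
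\begin{equation}\label{id}
\int h\,dC_t-\int h\,dC_s
=\sum_{i=1}^dE\Bigl[\partial_ih(\bs U(\tau_i))-\partial_ih(\bs U'(\tau_i));\ D_i,\ s<\tau_i\le t\Bigr].
\end{equation}
\end{Theorem}

The proof is in Appendix \ref{appA}. At the crossing time $U_i(\tau_i)=U_i'(\tau_i)$. The $i$th summand therefore compares two conditional laws of the other coordinates, and we next give conditions which fix its sign.

\section{Preliminary Lemmas}

A function $h$ is supermodular if $h(\bs u\vee\bs v)+h(\bs u\wedge\bs v)\ge h(\bs u)+h(\bs v)$ for all $\bs u,\bs v$. For smooth $h$ this means $\partial_i\partial_jh\ge0$ for $i\ne j$. We write $C\sm C'$ if $\int h\,dC\le\int h\,dC'$ for every continuous supermodular $h$ on $[0,1]^d$. This implies $C\le C'$ pointwise, and the same inequality for the joint survival functions.

Let $B=(b_{ij})$ be a real $d\times d$ matrix with unit diagonal, not necessarily symmetric, and let $\bs b_i=(b_{i1},\dots,b_{id})^\top$. We say that $\bs X$ has \emph{slopes at least $B$} if, for each $i$, the residual $\bs X-\bs b_iX_i$ is stochastically increasing in $X_i$. That is, there are a version $P_i^x$ of the law of $\bs X$ given $X_i=x$, and a Borel set carrying the law of $X_i$, such that
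\begin{equation*}
x\mapsto\int g(\bs\xi-\bs b_ix)\,P_i^x(d\bs\xi)
\end{equation*}
is increasing on that set for every bounded increasing Borel $g$. We say that $\bs X$ has \emph{slopes at most $B$} if these functions are decreasing. It has \emph{slopes bounded by} $(a_{ij})$ if it has slopes at most $(a_{ij})$ and at least $(-a_{ij})$, the diagonal entries always being taken as $1$.

For slopes at least $B$ it suffices that, for $x<x'$, the laws $P_i^x$ and $P_i^{x'}$ have a coupling $(\bs\xi,\bs\xi')$ with
\begin{equation}\label{coupling}
\frac{\xi_j'-\xi_j}{x'-x}\ge b_{ij}\quad\text{for all $j$, almost surely.}
\end{equation}
The reverse inequality gives slopes at most $B$. When $d=2$ the conditions simply bound the slopes of all conditional quantile curves, in both directions. They pass to subvectors and to $-\bs X$, and remain true when the bounds are relaxed.

The first two lemmas verify these conditions from a density $e^{-V}$. We write $V_{jk}=\partial_j\partial_kV$.

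\begin{Lemma}\label{fkg}
Let $\bs X$ have density $e^{-V}$, where $V\in C^2(\R^d)$ and $V_{jk}\le0$ for $j\ne k$. If $\sum_kb_{ik}V_{kj}\le0$ everywhere, for all $i\ne j$, then $\bs X$ has slopes at least $B$. If these sums are all nonnegative, then $\bs X$ has slopes at most $B$.
\end{Lemma}

The next lemma uses the familiar coupling of two Langevin diffusions by a common noise; compare Funaki and Spohn (1997) and Khudiakova et al.\ (2024).

\begin{Lemma}\label{langevin}
Let $\bs X$ have density $e^{-V}$, where $V\in C^2(\R^d)$ is strongly convex. Let $\mathcal H$ be the closed convex hull of the Hessian matrices of $V$. Fix $i$, a closed set $S\subset\R^d$ and $t_0\ge0$. Suppose that for every continuous $H:[0,\infty)\to\mathcal H$ the solution of
\begin{equation}\label{ode}
w_i(t)=1;\qquad w_j(0)=0,\quad \dot w_j(t)=-\sum_kH_{jk}(t)w_k(t)\quad(j\ne i)
\end{equation}
lies in $S$ for all $t\ge t_0$. Then for $x<x'$ the laws $P_i^x$ and $P_i^{x'}$ have a coupling with $(\bs\xi'-\bs\xi)/(x'-x)\in S$ almost surely.
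\end{Lemma}

The last lemma adapts a device used for associated variables by Newman (1980). Here $C_{jk}$ denotes a bivariate margin of $C$.

\begin{Lemma}\label{pairs}
Let $C\sm C'$ and $h(\bs u)=\prod_j(1-\theta_j1\{u_j\le p_j\})$, with $\theta_j,p_j\in[0,1]$. Then
\begin{equation*}
0\le\int h\,dC'-\int h\,dC\le\sum_{j<k}\bigl\{C'_{jk}(p_j,p_k)-C_{jk}(p_j,p_k)\bigr\}.
\end{equation*}
\end{Lemma}

Lemmas \ref{fkg} to \ref{pairs} are proved in Appendix \ref{appB}.

\section{The Main Result and Two Corollaries}

\begin{Theorem}\label{main}
Let $\bs X$ and $\bs Y$ have continuous margins. Suppose that, for some $B$, $\bs X$ has slopes at most $B$ and $\bs Y$ has slopes at least $B$. Then
\begin{equation*}
C_{\bs X}\sm C_{\bs Y}.
\end{equation*}
Moreover, if $\bs X$ and $\bs Y$ are independent, the copula of $(1-t)\bs X+t\bs Y$ increases in the supermodular order with $t\in[0,1]$.
\end{Theorem}

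The proof is in Appendix \ref{appC}.

For a covariance matrix $\Sigma=(\sigma_{ij})$ with positive diagonal, put $B(\Sigma)=(\sigma_{ij}/\sigma_{ii})$. If $\bs X\sim N(\bs0,\Sigma)$ and $B=B(\Sigma)$, then $\bs X-\bs b_iX_i$ is independent of $X_i$. So the normal law has slopes both at most and at least $B(\Sigma)$, and may stand on either side of Theorem \ref{main}. Putting normal laws with unit variances on both sides gives Slepian's inequality. Putting one on a single side gives the following.

\begin{Corollary}\label{corgauss}
If $\bs X$ has slopes at least $B(\Sigma^-)$, then $G_{\Sigma^-}\sm C_{\bs X}$. If it has slopes at most $B(\Sigma^+)$, then $C_{\bs X}\sm G_{\Sigma^+}$. If both hold and $\Sigma^\pm$ are nonsingular, then
\begin{equation*}
\kappa(\Sigma^+)\le\liminf_{u\to0^+}\frac{\log C_{\bs X}(u,\dots,u)}{\log u}
\le\limsup_{u\to0^+}\frac{\log C_{\bs X}(u,\dots,u)}{\log u}\le\kappa(\Sigma^-),
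\end{equation*}
where $\kappa(\Sigma)=\min\{\bs z^\top\Sigma^{-1}\bs z: z_j\ge\sqrt{\sigma_{jj}}\text{ for all }j\}$.
\end{Corollary}

\begin{proof}
The first two assertions are cases of Theorem \ref{main}. The third follows because $G_\Sigma$ has tail order $\kappa(\Sigma)$ (Hashorva and H\"usler, 2003).
\end{proof}

Both copula bounds are attained, by the normal law. Neither of the two obvious weakenings of the hypothesis is possible. One direction of regression is not enough: if $X_1$ is Cauchy and $X_2-X_1/2$ is an independent normal variable, the slope of $X_2$ on $X_1$ is exactly $1/2$, yet $\lambda_L(u)\to1$. Conditional means are not enough either: the bivariate $t$ law with three degrees of freedom has the same linear regressions as the normal, yet $\lambda_L(u)$ has a positive limit.

The second corollary needs only the second derivatives of the log density.

\begin{Corollary}\label{corhess}
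Let $Q=(q_{jk})$ be positive definite with $q_{jk}\le0$ for $j\ne k$, and let $\Sigma=Q^{-1}$. Let $\bs X$ have density $e^{-V}$ with $V\in C^2(\R^d)$.
\begin{enumerate}[label=(\alph*)]
\item If $V_{jk}\le q_{jk}$ everywhere, for all $j,k$, then $G_\Sigma\sm C_{\bs X}$.
\item If $V_{jj}\ge q_{jj}$ and $|V_{jk}|\le|q_{jk}|$ everywhere, for all $j$ and $k\ne j$, then $\bs X$ has slopes bounded by $B(\Sigma)$, and $C_{\bs X}\sm G_\Sigma$.
\end{enumerate}
\end{Corollary}

\begin{proof}
The inverse of such a $Q$ has nonnegative entries. In (a), therefore, $\sum_k\sigma_{ik}V_{kj}\le\sum_k\sigma_{ik}q_{kj}=0$ for $i\ne j$. Apply Lemma \ref{fkg} and Corollary \ref{corgauss}.

In (b), $\sum_{j,k} V_{jk}z_jz_k\ge\sum_{j,k} q_{jk}|z_j||z_k|$, so $V$ is strongly convex. The assumed inequalities hold throughout $\mathcal H$. Fix $i$ and $\varepsilon>0$, let $\bs b_i$ come from $B(\Sigma)$, and put $\bs v=\bs b_i+\varepsilon\Sigma\bs1$. Then $\bs v$ has positive entries, and $(Q\bs v)_j=\varepsilon$ for $j\ne i$. A solution of (\ref{ode}) starts with $|w_k|<v_k$ for all $k$. At a first time when $|w_j|=v_j$ for some $j$, necessarily $j\neq i$, we would have
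\begin{equation*}
\frac{d}{dt}|w_j|\le-q_{jj}v_j+\sum_{k\ne j}|q_{jk}|v_k=-\varepsilon,
\end{equation*}
which is impossible. Letting $\varepsilon\to0$ gives $|w_j(t)|\le b_{ij}$ for all $j$ and $t$. Apply Lemma \ref{langevin} and Corollary \ref{corgauss}.
\end{proof}

Part (a) needs no convexity. Under its hypothesis the FKG inequality gives independence as a lower bound for the copula, and (a) raises this to $G_\Sigma$. Hypotheses of the type in (b) are known to give covariance bounds (Menz, 2014). Part (b) shows, for example, that multiplying the density of $N(\bs0,Q^{-1})$ by selection factors $\prod_j\Phi(\alpha_jx_j+\gamma_j)$ can only lower the copula.

\section{Asymptotic forms for many variables}

Theorem \ref{main} involves no constant depending on $d$, so it can be used as $d\to\infty$. Below, $|\cdot|$ is the Euclidean norm on $\Z^m$.

\begin{Theorem}\label{berman}
\begin{enumerate}[label=(\alph*)]
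\item Let $\bs X$ have slopes bounded by a correlation matrix $(r_{jk})$, with $0\le r_{jk}<1$ for $j\ne k$. Let $0<p_j<1$, $z_j=\Phi^{-1}(p_j)$ and $0\le\theta_j\le1$. Then
\begin{align}
&\Bigl|E\prod_j\bigl(1-\theta_j1\{F_j(X_j)\le p_j\}\bigr)-\prod_j(1-\theta_jp_j)\Bigr|\notag\\
&\qquad\le\frac1\pi\sum_{j<k}\arcsin(r_{jk})\exp\Bigl(-\frac{z_j^2+z_k^2}{2(1+r_{jk})}\Bigr).\label{ncl}
\end{align}
\item Fix $m\geq1$ and a decreasing function $a:[1,\infty)\to[0,1)$ with $a(s)\log s\to0$ as $s\to\infty$. For each $n$, let $\bs X^{(n)}$ be indexed by a finite subset of $\Z^m$, with continuous margins and slopes bounded by $(a(|j-k|))$. Let levels $x_{nj}$ be such that $p_{nj}=P(X_j^{(n)}\le x_{nj})$ satisfy
\begin{equation*}
\max_jp_{nj}\to0,\qquad\sum_jp_{nj}\to\nu<\infty.
\end{equation*}
Then the number of $j$ with $X_j^{(n)}\le x_{nj}$ converges in law to the Poisson distribution with mean $\nu$. The same holds for upper tails.
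\end{enumerate}
\end{Theorem}

The proof is in Appendix \ref{appD}. The right side of (\ref{ncl}) is just twice the bound of Li and Shao (2002) for a normal vector with correlations $r_{jk}$. For normal sequences, (b) goes back to Berman (1964), and to H\"usler (1983) for unequal levels. Already in that case $a(s)=O(1/\log s)$ would not suffice (Mittal and Ylvisaker, 1975). No stationarity, mixing or association is assumed in (b).

\section{Two Applications}\label{applications}

We first return to the skew normal.

\begin{Theorem}\label{skew}
Let $\bs Z\sim SN_d(\bs\alpha,R)$, and suppose that
\begin{equation}\label{sign}
\delta_i(\delta_j-\rho_{ij}\delta_i)\ge0\quad\text{for all }i\ne j.
\end{equation}
Then $G_\Psi\sm C_{\bs Z}\sm G_R$. Further, the copula of $SN_d(c\bs\alpha,R)$ decreases in the supermodular order as $c\ge0$ increases.
\end{Theorem}

Condition (\ref{sign}) holds whenever the margins are identical, whatever the signs in $R$. When $d=2$ it reads $\lambda_1\alpha_2\ge0$ and $\lambda_2\alpha_1\ge0$.

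In the second application the margins are not known in closed form. Let $m\ge3$, and let $W\in C^2(\R)$ be even with $0<c_-\le W''\le c_+<\infty$. For finite $\Lambda\subset\Z^m$, the gradient (or Ginzburg--Landau) interface $\bs X=(X_j)_{j\in\Lambda}$ has density proportional to $e^{-V}$, where
\begin{equation*}
V(\bs x)=\sum_{\{j,k\}}W(x_j-x_k),\qquad x_j=0\text{ for }j\notin\Lambda.
\end{equation*}
The sum is over nearest-neighbour edges meeting $\Lambda$. For $\theta>0$, let $R(\theta)$ have entries $(1+\theta|j-k|)^{2-m}$. It is a correlation matrix, being a mixture of the correlation matrices $(e^{-s|j-k|})$, $s>0$.

\begin{Theorem}\label{interface}
For this interface there is a constant $K$, depending only on $m$, $c_-$ and $c_+$, for which the following hold.
\begin{enumerate}[label=(\alph*)]
\item $C_{\bs X}\sm G_{R(1/K)}$. If $\Lambda'\subset\Lambda$ and $\operatorname{dist}(\Lambda',\Lambda^c)\ge K\operatorname{diam}\Lambda'$, then the copula $C'$ of $(X_j)_{j\in\Lambda'}$ satisfies $G_{R(K)}\sm C'$, with $R(K)$ indexed by $\Lambda'$.
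\item As the number of sites in $\Lambda$ tends to infinity,
\begin{equation*}
\sup_{x\in\R}\Bigl|P\bigl(\max_{j\in\Lambda}X_j\le x\bigr)-\prod_{j\in\Lambda}P(X_j\le x)\Bigr|\to0.
\end{equation*}
\end{enumerate}
\end{Theorem}

For quadratic $W$ this is the Gaussian free field, whose maximum was treated by Chiarini et al.\ (2016). Theorems \ref{interface} and \ref{skew} are proved in Appendices \ref{appE} and \ref{appF}.

\appendix

\section{Proof of Theorem \ref{identity}}\label{appA}

\begin{proof}
Fix the values of $\bs X$ and $\bs Y$, and let $P'$ and $E'$ refer to $(\bs X',\bs Y')$ alone. Since $F_{i,t}$ is continuous,
\begin{equation}\label{noties}
P'\bigl(T_i'(t)=T_i(t)\bigr)=0\quad\text{for each }t\in[0,1].
\end{equation}
The function $t\mapsto T_i(t)-T_i'(t)$ is affine, and almost surely nonzero at $0$ and $1$. On $D_i$ it changes from negative to positive at $\tau_i$. On $D_i^*=\{X_i>X_i',\ Y_i<Y_i'\}$ it changes from positive to negative, at the time $\tau_i$ given by the same formula (\ref{crossing}). Otherwise it keeps its sign on $[0,1]$. Hence, by (\ref{rank}),
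\begin{equation*}
U_i(t)-U_i(s)=\mu_i((s,t]),\qquad
\mu_i(A)=P'(D_i,\ \tau_i\in A)-P'(D_i^*,\ \tau_i\in A).
\end{equation*}
The signed measure $\mu_i$ has total variation at most $1$, and by (\ref{noties}) it has no atoms. So $\bs U(\cdot)$ is continuous and of bounded variation, and the chain rule for such paths gives
\begin{align*}
h(\bs U(t))-h(\bs U(s))&=\sum_i\int_{(s,t]}\partial_ih(\bs U(r))\,\mu_i(dr)\\
&=\sum_iE'\bigl[\partial_ih(\bs U(\tau_i))(1_{D_i}-1_{D_i^*});\ s<\tau_i\le t\bigr].
\end{align*}
All terms are bounded, so we may take expectations over $(\bs X,\bs Y)$. Interchanging $(\bs X,\bs Y)$ with $(\bs X',\bs Y')$ preserves their joint law and $\tau_i$, and turns $D_i^*$ into $D_i$ and $\bs U$ into $\bs U'$. Applying this to the terms containing $D_i^*$ gives (\ref{id}).
\end{proof}

\section{Proof of Lemmas \ref{fkg} to \ref{pairs}}\label{appB}

\subsection{Proof of Lemma \ref{fkg}}

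\begin{proof}
Fix $i$, and consider those $x$ at which the marginal density of $X_i$ is finite. Given $X_i=x$, the residual has density $f_x(\bs e)$ proportional to $\exp\{-V(x\bs b_i+\bs e)\}$ on the subspace $e_i=0$. Since $V_{jk}\le0$ for $j\ne k$, $\log f_x$ is supermodular. The FKG inequality for densities (Karlin and Rinott, 1980) then says that increasing functions are nonnegatively correlated under $f_x$. For $x<x'$ and $j\ne i$,
\begin{equation*}
\frac{\partial}{\partial e_j}\log\frac{f_{x'}(\bs e)}{f_x(\bs e)}=-\int_x^{x'}\sum_kb_{ik}V_{kj}(y\bs b_i+\bs e)\,dy.
\end{equation*}
Under the first hypothesis $f_{x'}/f_x$ is therefore increasing. So for bounded increasing $g$,
\begin{equation*}
\int gf_{x'}=\int g\,\frac{f_{x'}}{f_x}\,f_x\ge\int gf_x.
\end{equation*}
Under the second hypothesis the ratio is decreasing, and the inequality is reversed.
\end{proof}

\subsection{Proof of Lemma \ref{langevin}}

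\begin{proof}
Let $\mathcal B_j$, $j\ne i$, be independent standard Brownian motions. Define $\bs\xi(t)$ by
\begin{equation*}
\xi_i(t)=x;\qquad \xi_j(0)=0,\quad d\xi_j=-\partial_jV(\bs\xi)\,dt+\sqrt2\,d\mathcal B_j\quad(j\ne i).
\end{equation*}
Define $\bs\xi'(t)$ likewise, with $x'$ and the same Brownian motions. By strong convexity these Langevin diffusions exist for all time, and converge in law to $P_i^x$ and $P_i^{x'}$. The noise cancels in $\bs w=(\bs\xi'-\bs\xi)/(x'-x)$, which solves (\ref{ode}) with
\begin{equation*}
H(t)=\int_0^1\nabla^2V\bigl((1-s)\bs\xi(t)+s\bs\xi'(t)\bigr)\,ds\in\mathcal H.
\end{equation*}
Thus $\bs w(t)\in S$ for $t\ge t_0$. The joint laws of $(\bs\xi(n),\bs\xi'(n))$, $n=1,2,\dots$, are tight. As $S$ is closed, any limit point is a coupling of the required kind.
\end{proof}

\subsection{Proof of Lemma \ref{pairs}}

\begin{proof}
On $[0,1]^d$ the mixed second derivatives of $g(\bs y)=\prod_j(1-\theta_jy_j)$ lie in $[0,1]$. So both $g$ and $\sum_{j<k}y_jy_k-g$ are supermodular. They remain so when each $y_j$ is replaced by a continuous decreasing function of $u_j$ with values in $[0,1]$. Apply $C\sm C'$ to both, and let these functions tend pointwise to $1\{u_j\le p_j\}$.
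\end{proof}

\section{Proof of Theorem \ref{main}}\label{appC}

\begin{proof}
We may take $\bs X$ and $\bs Y$ independent, and must show that $\int h\,dC_t$ increases with $t$ for each continuous supermodular $h$. The Bernstein polynomials of $h$ converge to it uniformly. They are supermodular, since their mixed second derivatives are nonnegative combinations of mixed second differences of $h$. So we may assume that $h$ is a polynomial, and it suffices to show that each summand of (\ref{id}) is nonnegative.

Fix $i$, and condition on $(X_i,Y_i,X_i',Y_i')=(x,y,x',y')$ with $x<x'$ and $y>y'$. We may assume these values lie in the sets of full measure on which the slope conditions hold. The conditioning fixes both $\tau=\tau_i\in(0,1)$ and the common value
\begin{equation*}
z=(1-\tau)x+\tau y=(1-\tau)x'+\tau y'.
\end{equation*}
The four residuals
\begin{equation*}
\bs e=\bs X-\bs b_ix,\quad\bs f=\bs Y-\bs b_iy,\quad
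\bs e'=\bs X'-\bs b_ix',\quad\bs f'=\bs Y'-\bs b_iy'
\end{equation*}
are conditionally independent, and their $i$th coordinates vanish. In terms of them,
\begin{equation*}
\bs T(\tau)=z\bs b_i+(1-\tau)\bs e+\tau\bs f,\qquad
\bs T'(\tau)=z\bs b_i+(1-\tau)\bs e'+\tau\bs f'.
\end{equation*}
The term $z\bs b_i$ is the same in both, which is why the signs in $B$ play no part. Consequently
\begin{equation*}
\partial_ih(\bs U(\tau))=g(\bs e,\bs f),\qquad\partial_ih(\bs U'(\tau))=g(\bs e',\bs f')
\end{equation*}
for one bounded continuous function $g$ of the coordinates other than the $i$th. This $g$ is increasing, because each $F_{j,\tau}$ is increasing and $\partial_ih$ increases in its $j$th argument for $j\ne i$.

Since $x<x'$ and $\bs X$ has slopes at most $B$, $\bs e$ is stochastically larger than $\bs e'$. Since $y>y'$ and $\bs Y$ has slopes at least $B$, $\bs f$ is stochastically larger than $\bs f'$. By independence, the conditional expectations satisfy
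\begin{equation*}
Eg(\bs e,\bs f)\ge Eg(\bs e',\bs f)\ge Eg(\bs e',\bs f').
\end{equation*}
The event $\{D_i,\ s<\tau_i\le t\}$ is determined by the conditioning variables. Integrating over it shows that the $i$th summand of (\ref{id}) is nonnegative.
\end{proof}

\section{Proof of Theorem \ref{berman}}\label{appD}

\begin{proof}
(a) Let $G$ be the Gaussian copula with correlations $r_{jk}$, let $h$ be as in Lemma \ref{pairs}, and put
\begin{equation*}
\Delta=\sum_{j<k}\bigl\{G_{r_{jk}}(p_j,p_k)-G_{-r_{jk}}(p_j,p_k)\bigr\}.
\end{equation*}
Corollary \ref{corgauss} gives $C_{\bs X}\sm G$. Applied to $(X_j,X_k)$, it also gives $(C_{\bs X})_{jk}\ge G_{-r_{jk}}$. Hence, by Lemma \ref{pairs},
\begin{equation*}
\int h\,dG-\Delta\le\int h\,dC_{\bs X}\le\int h\,dG.
\end{equation*}
A vector with independent components satisfies the same hypothesis as $\bs X$, so $\prod_j(1-\theta_jp_j)$ lies in the same interval. The left side of (\ref{ncl}) is thus at most $\Delta$.

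By Plackett's identity, $\partial G_s(p_j,p_k)/\partial s$ is the standard bivariate normal density with correlation $s$ at $(z_j,z_k)$. This density is at most
\begin{equation*}
\frac1{2\pi\sqrt{1-s^2}}\exp\Bigl(-\frac{z_j^2+z_k^2}{2(1+|s|)}\Bigr).
\end{equation*}
Integrating over $|s|\le r_{jk}$ gives (\ref{ncl}).

(b) We first dominate $a$ by a correlation function. Choose $c\in(a(1),1)$ and a random variable $M\in\{1,2,\dots\}$ with $P(M>l)=a(l)/c$ for integers $l\ge1$. Put $r(s)=E\,c^{s/M}$. Then $r_{jk}=r(|j-k|)$ defines a correlation matrix, because $e^{-\theta|\bs x|}$ is a characteristic function on $\R^m$ for $\theta>0$. The function $r$ is decreasing, $r(1)<1$, and for $s\ge1$
\begin{equation*}
a(s)\le cP(M>s)\le r(s)\le c^{\sqrt s}+P(M>\sqrt s).
\end{equation*}
So $r(s)\log s\to0$, and (a) applies to $\bs X^{(n)}$.

We show that the right side of (\ref{ncl}) tends to zero. Drop the index $n$, discard sites with $p_j=0$, and assume $p_*=\max_jp_j\le1/2$. Put $y_j=e^{-z_j^2/2}$. The standard bounds on the normal tail give $p_j\le y_j\le Lp_j\sqrt{-\log p_j}$ for an absolute constant $L$. It suffices to bound the sum of
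\begin{equation*}
t_{jk}=r_{jk}(y_jy_k)^{1/(1+r_{jk})}
\end{equation*}
over ordered pairs $j\neq k$ with $p_k\le p_j$. Fix $\gamma$ with $1/2<\gamma<1/(1+r(1))$, and put $\eta=(\gamma-1/2)/(m+1)$.

If $|j-k|\le p_k^{-\eta}$, then for a constant $L'$,
\begin{equation*}
t_{jk}\le(y_jy_k)^{1/(1+r(1))}\le L'(p_jp_k)^\gamma\le L'p_j\,p_*^{\gamma-1/2}\,|j-k|^{-m-1}.
\end{equation*}
These pairs contribute $O(p_*^{\gamma-1/2}\sum_jp_j)$, which tends to zero.

If $|j-k|>p_k^{-\eta}$, then
\begin{equation*}
r_{jk}(-\log p_k)\le\varepsilon:=\eta^{-1}\sup\{r(s)\log s: s\ge p_*^{-\eta}\},
\end{equation*}
and $\varepsilon\to0$. Hence $t_{jk}\le r_{jk}\,y_jy_k\,p_k^{-2r_{jk}}\le L^2\varepsilon e^{2\varepsilon}p_jp_k$. These pairs contribute $O(\varepsilon(\sum_jp_j)^2)$, which also tends to zero.

Now take all $\theta_j=\theta\in[0,1]$ in (\ref{ncl}). If $N$ is the number of sites counted, then $E(1-\theta)^N=\prod_j(1-\theta p_j)+o(1)\to e^{-\theta\nu}$, which gives the Poisson limit. For upper tails, apply this to $-\bs X^{(n)}$.
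\end{proof}

\section{Proof of Theorem \ref{interface}}\label{appE}

We use the discrete Nash--Aronson estimates (Giacomin et al., 2001, Appendix B). Let $c_{jk}(t)=c_{kj}(t)\in[c_-,c_+]$ be continuous in $t$, for neighbours $j\sim k$ in $\Z^m$, and put
\begin{equation*}
(\mathcal L_tw)_j=\sum_{k\sim j}c_{jk}(t)(w_k-w_j).
\end{equation*}
Let $p(s,i;t,j)$ be the fundamental solution of $\dot w=\mathcal L_tw$, started from a unit mass at $i$ at time $s$. Write $\ell=\max(1,t-s)$. Then
\begin{align}
p(s,i;t,j)&\le K_0\,\ell^{-m/2}\exp\bigl\{-|i-j|/(K_0\sqrt\ell)\bigr\},\label{upper}\\
p(s,i;t,j)&\ge K_0^{-1}\ell^{-m/2}\qquad\text{if }|i-j|^2\le t-s.\label{lower}
\end{align}
Here and below, constants depend only on $m$, $c_-$ and $c_+$.

\begin{proof}
(a) The function $V$ is strongly convex, and we apply Lemma \ref{langevin}. Fix $i\in\Lambda$, and extend a solution of (\ref{ode}) by $w_j=0$ outside $\Lambda$. Then (\ref{ode}) reads $\dot w_j=(\mathcal L_tw)_j$ for $j\in\Lambda\setminus\{i\}$, for some coefficients as above. The maximum principle gives $0\le w\le1$. On all of $\Lambda$,
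\begin{equation*}
\dot w_j=(\mathcal L_tw)_j+q(t)1\{j=i\},\qquad
q(t)=\sum_{k\sim i}c_{ik}(t)(1-w_k(t))\in[0,2mc_+].
\end{equation*}
The solution on $\Z^m$ with the same source and initial value is
\begin{equation*}
\tilde w_j(t)=p(0,i;t,j)+\int_0^tq(s)\,p(s,i;t,j)\,ds.
\end{equation*}
Since $m\ge3$, (\ref{upper}) gives $0\le\tilde w_j\le K_1|i-j|^{2-m}$ for $j\ne i$. The difference $\tilde w-w$ solves the equation without source in $\Lambda$, starts from zero, and equals $\tilde w$ outside $\Lambda$. The maximum principle therefore gives
\begin{equation}\label{compare}
\tilde w_j-K_1\operatorname{dist}(i,\Lambda^c)^{2-m}\le w_j\le\tilde w_j\le K_1|i-j|^{2-m}\qquad(j\ne i).
\end{equation}

Next we keep $w_j$ away from $1$. Put $v=1-w$. For $j\in\Lambda\setminus\{i\}$ and $k\sim j$, we have $v_j(0)=1$ and $\dot v_j\ge c_-v_k-2mc_+v_j$. Hence
\begin{equation*}
\inf_tv_j(t)\ge\frac{c_-}{2mc_+}\inf_tv_k(t).
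\end{equation*}
Walk from $j$ away from $i$ along a coordinate direction. Within a bounded number of steps we reach a site where $\inf_t v\ge1/2$, either by (\ref{compare}) or because it is outside $\Lambda$. So there is a constant $\varepsilon>0$ with
\begin{equation}\label{slopes}
0\le w_j(t)\le\min\{1-\varepsilon,\ K_1|i-j|^{2-m}\}\le(1+|i-j|/K)^{2-m}\qquad(j\ne i),
\end{equation}
the last inequality holding for all sufficiently large $K$. By Lemma \ref{langevin}, $\bs X$ has slopes bounded by $R(1/K)$. Corollary \ref{corgauss} gives the upper bound.

For the lower bound, (\ref{slopes}) gives $q\ge c_-\varepsilon$. Let $j\ne i$ and $t\ge t_0=2(\operatorname{diam}\Lambda)^2$. Using (\ref{lower}) for $|i-j|^2\le t-s\le2|i-j|^2$, we get $\tilde w_j(t)\ge c_1|i-j|^{2-m}$ with $c_1>0$. If $i,j\in\Lambda'$, then (\ref{compare}) gives
\begin{equation*}
w_j(t)\ge(c_1-K_1K^{2-m})|i-j|^{2-m}\ge(1+K|i-j|)^{2-m}
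\end{equation*}
for all sufficiently large $K$. So $(X_j)_{j\in\Lambda'}$ has slopes at least $R(K)$, and Corollary \ref{corgauss} applies again.

(b) We need two bounds on the margins which are uniform in $j$ and $\Lambda$. The density $f_j$ of $X_j$ is even and log-concave. By the inequality of Brascamp and Lieb (1976), $\operatorname{Var}X_j$ is at most its value for $W(x)=c_-x^2/2$, which is bounded because $m\ge3$. It follows that $P(X_j>x)\to0$ uniformly as $x\to\infty$, and that $f_j(0)=\max f_j$ is bounded below. Also $V_{jj}\le2mc_+$, and $E[\partial_jV(\bs X)\mid X_j=0]=0$ by symmetry. Jensen's inequality gives
\begin{equation*}
\frac{f_j(x)}{f_j(0)}\ge E\bigl[e^{-x\partial_jV(\bs X)-mc_+x^2}\,\big|\,X_j=0\bigr]\ge e^{-mc_+x^2}.
\end{equation*}
Thus $\inf_{\Lambda,j}P(X_j>x)>0$ for each fixed $x$.

Given $\nu>0$ and $\Lambda$ with more than $\nu$ sites, define $x_\Lambda(\nu)$ by $\sum_jP(X_j>x_\Lambda(\nu))=\nu$. The lower bound just proved forces $x_\Lambda(\nu)\to\infty$, so $\max_jP(X_j>x_\Lambda(\nu))\to0$. By (\ref{slopes}), Theorem \ref{berman}(b) applies with $a(s)=(1+s/K)^{2-m}$. Hence both $P(\max_jX_j\le x)$ and $\prod_jP(X_j\le x)$ tend to $e^{-\nu}$ at $x=x_\Lambda(\nu)$. Both are increasing in $x$, so letting $e^{-\nu}$ range over a fine finite grid in $(0,1)$ gives the uniform statement.
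\end{proof}

\section{Proof of Theorem \ref{skew}}\label{appF}

\begin{proof}
We use the representation $\bs Z=\bs\delta\zeta+\bs N$ of Azzalini and Dalla Valle (1996). Here $\zeta$ is the absolute value of a standard normal variable, and $\bs N\sim N(\bs0,\Psi)$ is independent of $\zeta$. Fix $i$ and put $b_{ij}=\Psi_{ij}/\Psi_{ii}$. Then
\begin{equation}\label{decomp}
Z_j=b_{ij}Z_i+(\delta_j-b_{ij}\delta_i)\zeta+(N_j-b_{ij}N_i),
\end{equation}
and the vector of last terms is independent of $(\zeta,Z_i)$. Direct calculation gives
\begin{equation}\label{gap}
\delta_i(\delta_j-b_{ij}\delta_i)=\rho_{ij}-b_{ij}=\frac{\delta_i(\delta_j-\rho_{ij}\delta_i)}{1-\delta_i^2}.
\end{equation}

Given $Z_i=z$, the law of $\zeta$ is $N(\mu,1-\delta_i^2)$ conditioned to be positive, with $\mu=\delta_iz$. As $\mu$ increases, $\zeta$ increases stochastically and $\zeta-\mu$ decreases stochastically, both by monotone likelihood ratios. So for $z<z'$ the quantile coupling has $\zeta'-\zeta=\vartheta\delta_i(z'-z)$ with a random $\vartheta\in[0,1]$. Using the same last terms in (\ref{decomp}) for both conditional laws, we obtain a coupling with
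\begin{equation*}
\frac{Z_j'-Z_j}{z'-z}=(1-\vartheta)b_{ij}+\vartheta\rho_{ij}\quad\text{for all }j.
\end{equation*}
By (\ref{sign}) and (\ref{gap}), $b_{ij}\le\rho_{ij}$. So $\bs Z$ has slopes at least $B(\Psi)$ and at most $R$, and Corollary \ref{corgauss} gives both bounds.

Now let $\bs Y\sim N(\bs0,R)$ be independent of $\bs Z$, and put $\sigma_t=\sqrt{(1-t)^2+t^2}$. By the same representation, $\{(1-t)\bs Z+t\bs Y\}/\sigma_t$ is skew normal with the same $R$, and with $\bs\delta$ multiplied by $(1-t)/\sigma_t$. As $t$ goes from $0$ to $1$, its law runs through $SN_d(c\bs\alpha,R)$ with $c$ decreasing from $1$ to $0$. Theorem \ref{main} gives the monotonicity for $0\le c\le1$. Since (\ref{sign}) is unchanged when $\bs\alpha$ is rescaled, it holds for all $c\ge0$.
\end{proof}

It remains to compare Theorem \ref{skew} with Theorem \ref{thmA}. The tail order in case 5 of Fung and Seneta (2022) is $\bs s^\top(R^{-1}+\bs\alpha\bs\alpha^\top)\bs s$, where $s_i=(1+\lambda_i^2)^{-1/2}=\sqrt{\Psi_{ii}}$. This equals $2/(1+\psi)$, as stated in Theorem \ref{thmA}(b).

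Let $d=2$ and suppose that (\ref{sign}) holds. If $\lambda_1,\lambda_2<0$, then (\ref{gauss}) shows that the upper bound $G_\rho(u,u)$ is exact up to a constant factor as $u\to0^+$. If $\lambda_1,\lambda_2>0$, then
\begin{equation*}
\frac{C(u,u)}{G_\psi(u,u)}\sim\mathit{const}\,(-\log u)^{(\kappa-1)/2},
\end{equation*}
so the lower bound has the exact tail order. The two exponents in Theorem \ref{thmA} thus come from the two ends of the range of the regression slopes. Some condition such as (\ref{sign}) is needed: if $\rho>0$, $\delta_1>0$ and $\delta_2>0$ is small, then $\psi>\rho$, and Theorem \ref{thmA}(b) excludes $C\le G_\rho$.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Azzalini, A. and Dalla Valle, A. (1996). The multivariate skew-normal distribution. \emph{Biometrika} 83, 715--726.

Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.} 35, 502--516.

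Block, H. W., Savits, T. H. and Shaked, M. (1985). A concept of negative dependence using stochastic ordering. \emph{Statist. Probab. Lett.} 3, 81--86.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 366--389.

Chiarini, A., Cipriani, A. and Hazra, R. S. (2016). Extremes of the supercritical Gaussian free field. \emph{ALEA} 13, 711--724.

Christofides, T. C. and Vaggelatou, E. (2004). A connection between supermodular ordering and positive/negative association. \emph{J. Multivariate Anal.} 88, 138--151.

Das Gupta, S., Eaton, M. L., Olkin, I., Perlman, M., Savage, L. J. and Sobel, M. (1972). Inequalities on the probability content of convex regions for elliptically contoured distributions. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 2, 241--265.

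Funaki, T. and Spohn, H. (1997). Motion by mean curvature from the Ginzburg--Landau $\nabla\phi$ interface model. \emph{Comm. Math. Phys.} 185, 1--36.

Fung, T. and Seneta, E. (2022). Tail asymptotics for the bivariate skew normal in the general case. arXiv preprint, October 2022.

Giacomin, G., Olla, S. and Spohn, H. (2001). Equilibrium fluctuations for $\nabla\varphi$ interface model. \emph{Ann. Probab.} 29, 1138--1172.

Hashorva, E. and H\"usler, J. (2003). On multivariate Gaussian tails. \emph{Ann. Inst. Statist. Math.} 55, 507--522.

Houdr\'e, C., P\'erez-Abreu, V. and Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. \emph{J. Fourier Anal. Appl.} 4, 651--668.

H\"usler, J. (1983). Asymptotic approximation of crossing probabilities of random sequences. \emph{Z. Wahrsch. Verw. Gebiete} 63, 257--270.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. \emph{J. Multivariate Anal.} 10, 467--498.

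Khudiakova, K. A., Maas, J. and Pedrotti, F. (2024). $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. arXiv:2402.04151.

Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. \emph{Biometrika} 83, 169--187.

Li, W. V. and Shao, Q.-M. (2002). A normal comparison inequality and its applications. \emph{Probab. Theory Related Fields} 122, 494--508.

Menz, G. (2014). A Brascamp--Lieb type covariance estimate. \emph{Electron. J. Probab.} 19.

Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3, 1--18.

M\"uller, A. and Scarsini, M. (2000). Some remarks on the supermodular order. \emph{J. Multivariate Anal.} 73, 107--119.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74, 119--128.

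Nourdin, I., Peccati, G. and Viens, F. G. (2014). Comparison inequalities on Wiener space. \emph{Stochastic Process. Appl.} 124, 1566--1581.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.

R\"uschendorf, L. (2004). Comparison of multivariate risks and positive dependence. \emph{J. Appl. Probab.} 41, 391--406.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} 41, 463--501.

Yanagimoto, T. and Okamoto, M. (1969). Partial orderings of permutations and monotonicity of a rank correlation statistic. \emph{Ann. Inst. Statist. Math.} 21, 489--506.

Yin, C. (2019). Stochastic orderings of multivariate elliptical distributions. arXiv:1910.07158.

\endgroup
\end{document}
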